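# The Glass Transition on the Plateau of Large Soft-Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft-committee machine with $N$ inputs and $K$ hidden units is trained on $\alpha NK$ Gaussian examples of a matching teacher with orthonormal weight vectors. We study the Gibbs ensemble restricted to the order parameters of the unspecialized plateau. The activation function is odd and bounded with two bounded derivatives, and $N\to\infty$ is taken before $K\to\infty$. We prove that the replica symmetric solution with uncorrelated students is exact up to an explicit value $\alpha_G(\beta)$ and underestimates the free energy for every larger $\alpha$. The transition at $\alpha_G$ is of second order, and replica symmetry is broken in every neighbourhood of every critical point. For the error function and $\beta=100,10,5$ the formula gives $\alpha_G\approx3.52,\ 77.4,\ 271$, whereas the replica symmetric calculation had predicted a first order transition at $6.18,\ 139,\ 489$.

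&nbsp;

A layered network often spends most of its training in a state where the hidden units have not yet divided the task among themselves. Such unspecialized states appear as plateaus of the learning dynamics [2] and as a separate phase in equilibrium [3]. Ahr, Biehl and Urbanczik [1] analysed this phase for large soft-committee machines within a replica symmetric ansatz. They found that it stays locally stable for training sets of any size, and that it contains a transition of its own. At this transition independently trained students become correlated and the training error jumps upwards.

The authors of [1] cautioned that their ansatz might miss the true transition. For threshold units, a calculation with broken replica symmetry had given an earlier transition of second order [4]. They left the question open for differentiable units.

In this paper we determine exactly how far the uncorrelated plateau solution of [1] is valid, and we bound its error from both sides beyond that point. We fix the overlaps within a student and between student and teacher at their plateau values. No assumption is made about the overlaps between different students.

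Later treatments of related models rely on the replica method. They include one step of symmetry breaking at zero temperature [5], rectified linear units [6], tree committees [7] and random nonlinear least squares [8]. The rigorous results [9,10] on the free energy of layered networks concern Bayes-optimal learning, where no glass transition occurs. Critical temperatures are known rigorously for spherical spin glasses [11] and for many diluted models [12]. To our knowledge, none had been established for a fully connected network with a trained hidden layer.

We borrow the idea of locating a glass transition through a planted inference problem from [12,13]. The planted problem is solved by adaptive interpolation [14,15], with order-preserving paths of matrices as in [16]. The additional work lies in estimates that are uniform in $K$ and hold for arbitrary overlap matrices, and in an argument which turns the shape of the critical line into a proof of replica symmetry breaking.

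Teacher and student have the outputs

$$
\tau(\xi)=\frac1{\sqrt K}\sum_{j=1}^K g(y_j),\qquad \sigma(\xi)=\frac1{\sqrt K}\sum_{j=1}^K g(x_j),\qquad y_j=\frac{B_j\cdot\xi}{\sqrt N},\quad x_j=\frac{J_j\cdot\xi}{\sqrt N},
$$

where $B_i\cdot B_j=N\delta_{ij}$ and $N\ge2K$. We assume that $g\not\equiv0$ is odd and of class $C^2$, and that $g,g',g''$ are bounded.

Let $h$ be $g$ minus its linear Hermite component. For standard Gaussians $x,x'$ with correlation $q$, put

$$
\epsilon_0=\mathbb E\,h(x)^2>0,\qquad \rho(q)=\frac{\mathbb E\,h(x)h(x')}{\epsilon_0}=\sum_{j\ge3}c_jq^j .
$$

Here $c_j\ge0$, $\rho(1)=1$ and $\rho'(1)<\infty$. The choice $g(x)=\mathrm{erf}(x/\sqrt2)$ of [1] gives $\epsilon_0=1/3-1/\pi$ and $\epsilon_0\rho(q)=[2\arcsin(q/2)-q]/\pi$.

The *plateau* is the set of students

$$
\mathcal M=\{J:\ J_i\cdot J_j=N\delta_{ij},\ \ J_i\cdot B_j=N/K\ \text{ for all } i,j\},\tag{1}
$$

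with its uniform probability measure $\mu$. To leading order, these are the order parameters found in [1] on both sides of the transition. With the loss $\epsilon(J,\xi)=\frac12(\sigma-\tau)^2$, every student in $\mathcal M$ has the generalization error $\epsilon_0[1-K\rho(1/K)]=\epsilon_0-O(K^{-2})$.

For $P=\lfloor\alpha NK\rfloor$ independent standard Gaussian inputs $\xi^\nu$ we define

$$
H=\sum_{\nu=1}^P\epsilon(J,\xi^\nu),\qquad f=-\frac1{NK}\,\mathbb E\ln\int_{\mathcal M}e^{-\beta H}d\mu,\qquad \epsilon_t=\frac{\mathbb E\langle H\rangle}{P}.
$$

Brackets denote the Gibbs average over one or several independent students. We measure the overlap of two students by

$$
\Omega(J,J')=\frac1K\sum_{i,j}\rho\Big(\frac{J_i\cdot J'_j}N\Big),\qquad V=\mathbb E\langle\Omega^2\rangle-(\mathbb E\langle\Omega\rangle)^2 .
$$

The overlap is the correlation coefficient of the nonlinear parts of the two outputs. It therefore ignores permutations of hidden units, and it is a positive semidefinite kernel, so that $\langle\Omega^j\rangle\ge0$ for all $j$. In the ansatz of [1] it has the single value $\rho(\delta)$, where $\delta$ is the order parameter of the transition, and hence $V\to0$.

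With $\theta=\beta\epsilon_0/(1+\beta\epsilon_0)$, the solution $\delta=0$ of [1] reads

$$
f_0=\frac\alpha2\,[\theta-\ln(1-\theta)],\qquad \epsilon_t^0=\frac{\partial_\beta f_0}\alpha=\frac{\epsilon_0}2(1-\theta)(2-\theta).
$$

Define

$$
\Sigma(q)=-\tfrac12[q+\ln(1-q)],\qquad \psi(r)=-\tfrac12[\ln(1-\theta r)+\theta(1-\theta)r],
$$

$$
\alpha_G(\beta)=\min_{0<q<1}\ \frac{\Sigma(q)}{\psi(\rho(q))}.\tag{2}
$$

The ratio diverges at both ends of the interval, so the minimum is attained. We have $2\psi(r)=\theta^2(r+r^2/2+\theta r^3/3+\cdots)$. Thus $\psi$ is increasing and convex, and

$$
\theta^2\alpha_G(\beta)\ \text{ is strictly decreasing in }\beta.\tag{3}
$$

We write $o(1)$ for a quantity whose modulus vanishes under $\lim_{K\to\infty}\limsup_{N\to\infty}$. Positive constants $c,C$ do not depend on $N$ or $K$.

**Theorem.** *Let $g$ be as above and $0<\beta<\infty$. The Gibbs ensemble on the plateau (1) has the following properties.*

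*(a) If $0<\alpha\le\alpha_G$, then $f=f_0+o(1)$ and $\epsilon_t=\epsilon_t^0+o(1)$. Moreover $\int_0^{\alpha_G}\mathbb E\langle\Omega^2\rangle\,d\alpha=o(1)$.*

*(b) There are $c,C$ depending only on $g$ and $\beta$ such that for every $\alpha>\alpha_G$*

$$
c\,\frac{(\alpha-\alpha_G)^2}{\alpha}-o(1)\ \le\ f-f_0\ \le\ C\,\frac{(\alpha-\alpha_G)^2}{\alpha}+o(1),\qquad |\epsilon_t-\epsilon_t^0|\le C\,\frac{\alpha-\alpha_G}{\alpha}+o(1).
$$

*(c) For every neighbourhood $\mathcal U$ of the point $(\alpha_G(\beta),\beta)$,*

$$
\liminf_{K\to\infty}\,\liminf_{N\to\infty}\iint_{\mathcal U}V(\alpha',\beta')\,d\alpha'\,d\beta'>0 .
$$

By (b), the free energy departs from $f_0$ quadratically and the training error does not jump at $\alpha_G$. This is what we mean by a second order transition. By (c), the overlap is not self-averaging, which is what we mean by broken replica symmetry.

We begin the proof by choosing coordinates. Put $n=N-K$ and $k=K-1$. Let $\Pi$ be the $K\times K$ matrix with all entries $1/K$, and let $O$ be a $K\times k$ matrix with $O^\top O=I$ and $OO^\top=I-\Pi$. An input consists of the teacher fields $y$ and an independent component $\xi_\perp\in\mathbb R^n$. The students in $\mathcal M$ correspond to the $n\times k$ matrices $U$ with $U^\top U=nI$, through

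$$
x=\Pi y+\frac{OU^\top\xi_\perp}{\sqrt n},\qquad \Big(\frac{J_i\cdot J_j'}N\Big)_{ij}=\Pi+O\,\frac{U^\top U'}n\,O^\top .\tag{4}
$$

Since $\sum_jx_j=\sum_jy_j$, the linear parts of $\sigma$ and $\tau$ cancel exactly. Both networks have orthonormal weights, so $\sigma-\tau$ is a centred function of $\xi$ with Lipschitz constant at most $2\|g'\|_\infty$. By Gaussian concentration there is $c_0=c_0(g)>0$ with

$$
\mathbb E\,e^{c_0\epsilon(J,\xi)}\le2\qquad\text{for all }J\in\mathcal M.\tag{5}
$$

The conditional mean $z(y)=\mathbb E[e^{-\beta\epsilon(J,\xi)}\mid y]$ does not depend on $J$. We set

$$
\ell(J,\xi)=\frac{e^{-\beta\epsilon(J,\xi)}}{z(y)},\qquad L=\int\prod_{\nu=1}^P\ell(J,\xi^\nu)\,d\mu(J).
$$

The *planted law* is obtained by drawing $J^*$ from $\mu$ and then drawing independent inputs with density $\ell(J^*,\cdot)$ relative to the Gaussian. Note that $J^*$ is a student on the plateau, not the teacher. The planted inputs have joint density $L$, and we denote their expectation by $\mathbb E^*$. The two relative entropies

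$$
G=-\frac{\mathbb E\ln L}{NK}=f+\frac P{NK}\,\mathbb E\ln z,\qquad D=\frac{\mathbb E^*\ln L}{NK}
$$

are nonnegative. We shall show that they vanish together, and then compute $D$.

The first lemma describes the effect of one more example. It is proved in the Appendix and involves the function

$$
\chi(r)=\frac12\Big[\ln(1-\theta r)+\frac{\theta(1+\theta)r}{1-\theta r}\Big]=\frac{\theta^2r}2+\frac12\sum_{j\ge2}\Big(1+\theta-\frac1j\Big)(\theta r)^j.\tag{6}
$$

**Lemma 1.** *Let $\beta$ range over a compact subset of $(0,\infty)$ and let $\zeta>0$. There are $K_0$ and $C_\zeta$ such that the following holds for $K\ge K_0$ and $N\ge 2K$. Let $\langle\cdot\rangle$ be any random probability measure on $\mathcal M$, let $\xi$ be an independent Gaussian input, and put $\Lambda=\langle\ell(J,\xi)\rangle$. Then for every $r\in[0,1]$ each of*

$$
|\mathbb E\,\Lambda\ln\Lambda-\psi(r)|,\qquad|\mathbb E\ln\Lambda+\chi(r)|,\qquad|\mathbb E\,\partial_\beta\ln\Lambda+\partial_\beta\chi(r)|
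$$

*is at most $\zeta+C_\zeta\,\mathbb E\langle|\Omega-r|\rangle$. The derivative is taken with $\langle\cdot\rangle$ held fixed. Conversely, with $C$ independent of $\zeta$,*

$$
\mathbb E\langle\Omega^2\rangle\le C\,(-\mathbb E\ln\Lambda)^{1/2}+\zeta.\tag{7}
$$

*Finally, $-\mathbb E\ln z$ and its $\beta$-derivative are within $\zeta$ of $f_0/\alpha$ and $\epsilon_t^0$.*

In particular $G=f-f_0+o(1)$, locally uniformly in $(\alpha,\beta)$.

**Lemma 2.** *There are $s_0,C>0$ depending only on $g$ and $\beta$ such that for $0<s\le s_0$*

$$
sD\le G+C\alpha s^2,\qquad sG\le D+C\alpha s^2.\tag{8}
$$

*Proof.* Let $X_\nu$ be the change of $\ln L$ when example $\nu$ is added to the other $P-1$. If $\langle\cdot\rangle$ is the Gibbs measure of those, then

$$
-\beta\langle\epsilon(J,\xi^\nu)\rangle\le X_\nu\le-\ln z(y^\nu).
$$

Put $u=c_0/\beta$. Jensen's inequality and (5) give $\mathbb Ez^{-u}\le2$, and hence $\mathbb Ee^{u|X_\nu|}\le4$ conditionally on the other examples.

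Next, $\ell\le1/z$ and $\mathbb E[\ell\mid y]=1$ imply $\mathbb E\ell^{1+u}\le2$. By Hölder's inequality, $\mathbb E^*e^{u'|X_\nu|}\le4$ with $u'=u^2/(1+u)$, conditionally on $J^*$ and the other examples.

Now reveal the examples one at a time, after conditioning on $J^*$ in the planted case. The $\nu$th martingale difference of $\ln L$ equals that of $X_\nu$. It therefore has a conditional exponential moment bounded in terms of $g$ and $\beta$ alone. By rotation invariance, $\mathbb E^*[\ln L\mid J^*]$ does not depend on $J^*$. For small $s>0$ we obtain

$$
\ln\mathbb EL^{s}\le-sNKG+Cs^2P,\qquad \ln\mathbb E^*L^{-s}\le-sNKD+Cs^2P.
$$

On the other hand, Jensen's inequality gives $\mathbb EL^s=\mathbb E^*L^{s-1}\ge e^{-NKD}$ and $\mathbb E^*L^{-s}=\mathbb EL^{1-s}\ge e^{-NKG}$. Combining these bounds yields (8). ∎

**Proposition.** *For all $\alpha,\beta>0$,*

$$
D=\max_{0\le q<1}\,[\alpha\psi(\rho(q))-\Sigma(q)]+o(1).\tag{9}
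$$

To prove this, we exchange the examples one by one for direct observations of the planted student $U^*$. For a positive semidefinite $k\times k$ matrix $\Gamma$, consider the data formed by $p$ planted examples and

$$
Y=U^*\Gamma^{1/2}+W,
$$

where $W$ has independent standard Gaussian entries. Let $\mathcal D(p,\Gamma)$ be the relative entropy of these data with respect to standard Gaussian data, so that $\mathcal D(P,0)=NKD$. Until the Proposition is proved, $\langle\cdot\rangle$ denotes the posterior law of $U^*$, and

$$
M=\langle U\rangle,\qquad Q(p,\Gamma)=\mathbb E^*[M^\top M]/n .
$$

Two independent observations with matrices $\Gamma$ and $\Gamma'$ are equivalent to one with $\Gamma+\Gamma'$. Hence $0\preceq Q\preceq I$ is nondecreasing in $\Gamma$ in the positive semidefinite order. We need three identities, in which $\Theta\succeq0$:

$$
\mathcal D(p+1,\Gamma)-\mathcal D(p,\Gamma)=\mathbb E\,\Lambda\ln\Lambda,\tag{10}
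$$

$$
\frac d{dt}\mathcal D(p,\Gamma+t\Theta)=\frac n2\,\mathrm{tr}\,[\Theta\,Q(p,\Gamma+t\Theta)],\tag{11}
$$

$$
\mathcal D(0,\Gamma)=n\,\phi(\Gamma)+O(K^2\|\Gamma\|),\qquad \phi(\Gamma)=\tfrac12[\mathrm{tr}\,\Gamma-\ln\det(I+\Gamma)].\tag{12}
$$

Identity (10) is the chain rule. Indeed, $\Lambda$ formed with the posterior is the conditional density of the next example.

For (11), write $\mathcal D=p\,\mathbb E\,\ell\ln\ell+\frac n2\mathrm{tr}\,\Gamma-\mathcal I$, where $\mathcal I$ is the mutual information between $U^*$ and the data. The derivative of mutual information with respect to the signal-to-noise ratio of a Gaussian channel is half the minimal mean square error [17]. Here this derivative is $\frac n2\mathrm{tr}\,\Theta(I-Q)$.

For (12), realize $U^*$ as $X(X^\top X/n)^{-1/2}$ with a standard Gaussian matrix $X$. Then

$$
\mathbb E\|U^*-X\|_F^2\le n\,\mathbb E\|I-X^\top X/n\|_F^2=k(k+1).
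$$

The matrices $Y$ and $X\Gamma^{1/2}+W$ have the same second moments, so $\mathcal D(0,\Gamma)-n\phi(\Gamma)$ is the relative entropy of the first with respect to the second. By convexity it is at most $\frac12\|\Gamma\|k(k+1)$.

Guided by (4), we put

$$
\widehat Q=\Pi+OQO^\top,\qquad r(Q)=\frac1K\sum_{i,j}\rho(\widehat Q_{ij}).
$$

The Schur product theorem gives $r(Q)\ge0$. For $m\ge2$ we have $\sum_j|\widehat Q_{ij}|^m\le[(\widehat Q^2)_{ii}]^{m/2}\le(\widehat Q^m)_{ii}$. So if $q_1,\dots,q_k$ are the eigenvalues of $Q$, then

$$
0\le r(Q)\le\frac1K\Big[1+\sum_{a=1}^k\rho(q_a)\Big]\le1.\tag{13}
$$

This inequality takes the place of the site symmetric ansatz of [1].

The next lemma is also proved in the Appendix. We write $o_N(1)$ for a term that vanishes as $N\to\infty$ with all other parameters fixed.

**Lemma 3.** *Fix $K$, $\beta$ and $\eta>0$. Let $\Gamma\succeq\eta I$ and $\omega=\mathrm{tr}\,[Q(p,\Gamma+\eta I)-Q(p,\Gamma)]$. Then*

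$$
\mathbb E^*\big\langle|\Omega-r(Q(p,\Gamma))|\big\rangle\le C_K\sqrt\omega+o_N(1),
$$

*uniformly for bounded $p/N$ and $\Gamma$. The constant $C_K$ depends only on $K$ and $g$.*

*Proof of the Proposition.* Let $\Theta$ be a bounded, order-preserving map from $\{0\preceq Q\preceq I\}$ to the positive semidefinite matrices. For $\gamma\ge0$ define a path by $\Gamma_P=\gamma I$ and

$$
Q_p=Q(p,\Gamma_{p+1}),\qquad\Gamma_p=\Gamma_{p+1}+\Theta(Q_p)/P,\qquad p=P-1,\dots,0 .
$$

By induction, $\Gamma_p(\gamma+\eta)\succeq\Gamma_p(\gamma)+\eta I$. The quantity $\omega$ of Lemma 3 at the point $(p,\Gamma_{p+1})$ therefore satisfies

$$
\omega_p(\gamma)\le\mathrm{tr}\,Q_p(\gamma+\eta)-\mathrm{tr}\,Q_p(\gamma).
$$

Take $\eta=m^{-2}$ for an integer $m$ and sum over $\gamma=\eta,2\eta,\dots,m\eta$. The right side telescopes to at most $K$. Hence there is a $\gamma\in[\eta,1/m]$ with $P^{-1}\sum_p\omega_p\le K/m$, and we use this path.

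By (10) and Lemmas 1 and 3,

$$
|\mathcal D(p+1,\Gamma_{p+1})-\mathcal D(p,\Gamma_{p+1})-\psi(r(Q_p))|\le\zeta+C_\zeta C_K\sqrt{\omega_p}+o_N(1).
$$

For large $N$ we have $\Theta(Q_p)/P\preceq\eta I$, and then (11) gives

$$
\mathcal D(p,\Gamma_p)-\mathcal D(p,\Gamma_{p+1})=\frac n{2P}\,\mathrm{tr}\,[\Theta(Q_p)Q_p]+O(\omega_p).
$$

Also $|\mathcal D(P,\gamma I)-\mathcal D(P,0)|\le NK\gamma/2$ by (11). Summing over $p$ and using (12), we arrive at

$$
D=\frac1K\,\phi\Big(\frac1P\sum_p\Theta(Q_p)\Big)+\frac1P\sum_p\Big[\alpha\psi(r(Q_p))-\frac{\mathrm{tr}\,[\Theta(Q_p)Q_p]}{2K}\Big]+\mathcal E.\tag{14}
$$

Here $|\mathcal E|\le\alpha\zeta+C'm^{-1/2}+o_N(1)$ for $K\ge K_0$, with $C'$ independent of $m$ and $N$. The error disappears when we let $N\to\infty$, $m\to\infty$, $K\to\infty$ and $\zeta\to0$, in this order.

For the upper bound, fix $0<\lambda<1$ and take $\Theta(Q)=(I-\lambda Q)^{-1}-I$. This map is order preserving, and

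$$
\phi(\Theta(Q))-\tfrac12\mathrm{tr}\,[\Theta(Q)Q]=\frac12\sum_a\Big[\frac{\lambda q_a(1-q_a)}{1-\lambda q_a}+\ln(1-\lambda q_a)\Big]\le-\sum_a\Sigma(\lambda q_a).
$$

In (14) we use the convexity of $\phi$, then (13) and the convexity of $\psi$. The result is

$$
D\le\max_{0\le q\le1}[\alpha\psi(\rho(q))-\Sigma(\lambda q)]+\frac{\alpha\psi(1)}K+\mathcal E .
$$

As $\lambda\to1$, this maximum tends to the one in (9), because $\psi\circ\rho$ is uniformly continuous on $[0,1]$.

For the lower bound, put $u=\alpha\,\psi\circ\rho$, which is convex and increasing on $[0,1]$. Fix $q\in[0,1)$ and take the constant map $\Theta=\vartheta I$ with $\vartheta=2u'(q)$. Every $\Gamma_p$ is now a multiple of $I$, so the model is invariant under permutations of the hidden units of the student. Hence $\widehat Q_p$ is permutation invariant, which means that $Q_p=t_pI$ for some $t_p\in[0,1]$. The entries of $\widehat Q_p$ are then nonnegative and its diagonal entries are at least $t_p$. Thus $r(Q_p)\ge\rho(t_p)$.

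Each bracket in (14) is consequently at least $u(t_p)-\vartheta t_p/2\ge u(q)-\vartheta q/2$. This gives

$$
D\ge u(q)+\tfrac12[\vartheta(1-q)-\ln(1+\vartheta)]-o(1)\ge u(q)-\Sigma(q)-o(1),
$$

where the last step is a minimization over $\vartheta\ge0$. ∎

We now return to the original ensemble.

*Proof of (a) and (b).* For $\alpha\le\alpha_G$ the maximum in (9) is zero. The second inequality in (8), with $s\to0$, then gives $G=o(1)$.

For $\alpha>\alpha_G$, insert a minimizer of (2) into (9). This gives $D\ge c(\alpha-\alpha_G)-o(1)$. In the first inequality of (8), choose $s$ to be a small multiple of $(\alpha-\alpha_G)/\alpha$. The lower bound in (b) follows.

The function $f$ is concave in $\beta$ with derivative $P\epsilon_t/(NK)$, while $|\partial_\beta^2f_0|\le C\alpha$. Hence

$$
0\le G(\beta')\le G(\beta)+\alpha\,[\epsilon_t(\beta)-\epsilon_t^0(\beta)]\,(\beta'-\beta)+C\alpha(\beta'-\beta)^2+o(1).\tag{15}
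$$

Both training errors lie in $[0,\epsilon_0]$. We may therefore take $\beta'=\beta-c(\epsilon_t-\epsilon_t^0)$ with a small constant $c$, and find

$$
\alpha\,(\epsilon_t-\epsilon_t^0)^2\le C\,G+o(1).\tag{16}
$$

Both (15) and (16) hold locally uniformly in $(\alpha,\beta)$. In particular $\epsilon_t=\epsilon_t^0+o(1)$ for $\alpha\le\alpha_G$.

For $\alpha>\alpha_G(\beta)$, define $\beta_-<\beta$ by $\theta(\beta_-)^2\alpha=\theta(\beta)^2\alpha_G(\beta)$. Then $\beta-\beta_-\le C(\alpha-\alpha_G(\beta))/\alpha$. By (3) we have $\alpha\le\alpha_G(\beta_-)$, so $G$ and $\epsilon_t-\epsilon_t^0$ are $o(1)$ at $\beta_-$. Applying (15) from $\beta_-$ to $\beta$ gives the upper bound on $f-f_0$. The bound on the training error then follows from (16).

Finally, let $\Lambda_p$ be formed with the Gibbs measure of $p$ examples. Then

$$
G=\frac1{NK}\sum_{p<P}(-\mathbb E\ln\Lambda_p),\qquad0\le-\mathbb E\ln\Lambda_p\le\beta\epsilon_0.\tag{17}
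$$

Since $G=o(1)$ at $\alpha_G$, the claim about $\Omega$ follows from (7) and the Cauchy–Schwarz inequality. ∎

*Proof of (c).* The idea is that a self-averaging overlap would carry the identity $G=0$ along the curves $\alpha\theta^2=\text{const}$. By (3), however, these curves cross the critical line.

Denote the given inverse temperature by $\beta_0$ and put $\kappa_0=\theta(\beta_0)^2\alpha_G(\beta_0)$. We may assume that $\mathcal U$ is open and bounded. By (3) we can choose $\beta_1>\beta_0$ and $\kappa_1$ with

$$
\theta(\beta_1)^2\alpha_G(\beta_1)<\kappa_1<\kappa_0,
$$

such that the arcs $\alpha=\kappa/\theta^2$, $\beta_0\le\beta\le\beta_1$, lie in $\mathcal U$ for all $\kappa\in[\kappa_1,\kappa_0]$.

Let the number $p$ of examples be Poisson distributed with mean $\alpha NK$, and denote the average over $p$ by a bar. By (17), $G$ is monotone in $p$ and $\overline G=G+o(1)$. Parts (a) and (b) thus give, uniformly over the arcs,

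$$
\overline G=o(1)\ \text{ at }\beta_0,\qquad \overline G\ge c-o(1)\ \text{ at }\beta_1.\tag{18}
$$

The Poisson law and the symmetry between examples yield the exact identities

$$
\partial_\alpha\overline G=-\overline{\mathbb E\ln\Lambda_p},\qquad\partial_\beta\overline G=-\alpha\,\overline{\mathbb E\,\partial_\beta\ln\Lambda_p},
$$

where the Gibbs measure is held fixed in $\partial_\beta\ln\Lambda_p$.

We apply Lemma 1 with $r=r_p=\mathbb E\langle\Omega\rangle$. Its error is at most $e_p=\zeta+C_\zeta\sqrt{V_p}$, where $V_p$ is the variance of $\Omega$ for $p$ examples. Along an arc we obtain

$$
\frac{d\overline G}{d\beta}\le\kappa\,\overline{\partial_\beta(\chi/\theta^2)(r_p)}+C\,\overline{e_p}\le C\,\overline{r_p^2}+C\,\overline{e_p}.\tag{19}
$$

The second inequality holds because, by (6), the linear term of $\chi/\theta^2$ does not depend on $\beta$.

Equation (6) also gives $\partial_\beta\chi(r)\ge cr$. For $p+1$ examples we have $\epsilon_t-\epsilon_t^0=-\mathbb E\,\partial_\beta\ln\Lambda_p+o(1)$. Lemma 1 therefore implies

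$$
c\,r_p\le|\epsilon_t-\epsilon_t^0|+e_p+o(1).
$$

Using $r_p\le1$, (16) and the concentration of the Poisson law, we get $\overline{r_p^2}\le C\overline G+C\overline{e_p}+o(1)$. Then (19) becomes

$$
\frac{d\overline G}{d\beta}\le C\,\overline G+C\,\overline{e_p}+o(1),
$$

with $C$ independent of $\zeta$.

Gronwall's inequality and (18) now force $\int_{\beta_0}^{\beta_1}\overline{e_p}\,d\beta\ge c-o(1)$, with $c$ independent of $\zeta$. Fixing $\zeta$ small enough, we find $\int_{\beta_0}^{\beta_1}\overline{\sqrt{V_p}}\,d\beta\ge c'-o(1)$ on every arc, for some $c'>0$.

It remains to integrate over $\kappa$ and remove the Poisson average. The Poisson weight of a given $p$ has integral $1/(NK)$ over $\alpha$, and the values of $p$ which leave $\mathcal U$ have vanishing probability. So $\iint_{\mathcal U}\sqrt V$ is bounded away from zero, and the Cauchy–Schwarz inequality gives (c). ∎

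For $g(x)=\mathrm{erf}(x/\sqrt2)$, a numerical evaluation of (2) compares with the replica symmetric prediction as follows.

| $\beta$ | $\alpha_G$ (second order) | minimizing $q$ | prediction of [1] (first order) |
|---|---|---|---|
| 100 | 3.52 | 0.82 | 6.18 |
| 10 | 77.4 | 0.78 | 139 |
| 5 | 271 | 0.78 | 489 |

The single trial value $q=0.8$ already gives the upper bounds $3.53$, $77.5$ and $272$. Between $\alpha_G$ and the value in the last column, the replica symmetric calculation yields $f_0$. By (b), this is strictly too small throughout that interval.

The two ends of the critical line are simple. As $\beta\to0$, the condition $\alpha\le\alpha_G$ takes the form

$$
\alpha\theta^2\,[\rho(q)+\rho(q)^2/2]+q+\ln(1-q)\le0\qquad\text{for all }q\in(0,1).
$$

This has the form of Talagrand's criterion [11] for a spherical spin glass with covariance function $\rho+\rho^2/2$.

At the other end, $\alpha_G(\beta)\to1$ as $\beta\to\infty$, for every admissible $g$. Indeed, $\rho(q)\le q^3$ and $e^q\le1+q+q^2$ give

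$$
2\psi(\rho(q))\le-\ln(1-q^3)\le2\Sigma(q),
$$

so that $\alpha_G\ge1$. For the converse, let first $\theta\to1$ and then $q\to1$ in the ratio (2), and use $1-\rho(q)\le\rho'(1)(1-q)$. The critical line thus ends at one example per weight, which is also where [1] predicts the onset of perfect generalization.

To summarize, we have located the glass transition of the plateau ensemble (1) exactly, at every positive temperature, in the limit $N\to\infty$ followed by $K\to\infty$. The uncorrelated solution holds up to $\alpha_G$ and at no larger $\alpha$. For this ensemble the scenario anticipated in [1] is correct: replica symmetry breaks, the transition is of second order, and it lies below the three reported critical values.

Inside the glass phase we have determined $f-f_0$ only up to constant factors. Its exact value and the distribution of the overlap remain open, and we do not exclude further transitions at larger $\alpha$. Nor have we examined the stability of the plateau when the constraints (1) are released.

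&nbsp;

## Appendix

*Proof of Lemma 1.* We first need a central limit theorem that is uniform in all overlaps. Let $x^1,\dots,x^m$ be jointly Gaussian vectors, each of them standard in $\mathbb R^K$, and put

$$
F=\sum_{a=1}^m t_a\,\frac1{\sqrt K}\sum_{j=1}^K h(x_j^a)
$$

for fixed $m$ and $t_a$. Regard $F$ as a function of an underlying standard Gaussian vector $Z$. Then $|\nabla F|\le C$ and $\|\nabla^2F\|\le CK^{-1/2}$, whatever the correlations between the $x^a$.

Following [18], let $Z'$ be an independent copy of $Z$ and set

$$
T=\int_0^1\nabla F(Z)\cdot\mathbb E_{Z'}\nabla F\big(uZ+\sqrt{1-u^2}\,Z'\big)\,du .
$$

Gaussian interpolation gives $\mathbb E[F\varphi(F)]=\mathbb E[T\varphi'(F)]$ for smooth Lipschitz $\varphi$. Since $|\nabla T|\le CK^{-1/2}$, the Poincaré inequality gives $\mathrm{Var}\,T\le C/K$. Hence

$$
\partial_s\mathbb Ee^{isF}=-s\,\mathrm{Var}(F)\,\mathbb Ee^{isF}+O(K^{-1/2})\qquad(0\le s\le1),
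$$

and therefore $\mathbb Ee^{iF}=e^{-\mathrm{Var}(F)/2}+O(K^{-1/2})$. So the $m$ sums are asymptotically jointly Gaussian, uniformly in the correlations.

Now let $A=\langle e^{-\beta\epsilon}\rangle=z\Lambda$. We have

$$
0\le-\ln A\le\beta\langle\epsilon\rangle,\qquad0\le-\ln z\le\beta\,\mathbb E[\epsilon\mid y],\qquad0\le-\partial_\beta\ln A\le\langle\epsilon\rangle,
$$

and likewise $0\le-\partial_\beta\ln z\le\mathbb E[\epsilon\mid y]$. Moreover $-1/e\le\Lambda\ln\Lambda\le-\Lambda\ln z$ and $\mathbb E[\Lambda\mid y]=1$. The three differences in the lemma are thus uniformly bounded. By compactness, it suffices to show that they vanish along any sequence on which $K\to\infty$, $\mathbb E\langle|\Omega-r|\rangle\to0$, and $r$ and $\beta$ converge.

The moment $\mathbb E[A^iz^j]$ is the mean of a product of $i+j$ Boltzmann factors. The first $i$ belong to students drawn from $\langle\cdot\rangle$ and evaluated at $\xi$. The other $j$ are evaluated at inputs with the same $y$ and independent copies of $\xi_\perp$. The nonlinear parts of all outputs, including the teacher's, have variance $\epsilon_0$. Their covariances are $\epsilon_0\Omega$ among the first $i$ students, and $\epsilon_0K\rho(1/K)\to0$ in all other cases.

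By the central limit theorem and the method of moments, $(A,z)$ converges in law to $(A_r,A_0)$, where

$$
A_r=\frac1{\sqrt{1+b(1-r)}}\exp\Big[-\frac{b\,(t-\sqrt r\,v)^2}{2(1+b(1-r))}\Big],\qquad b=\beta\epsilon_0,
$$

and $t,v$ are independent standard Gaussians.

By (5), $\ln A$ and $\ln z$ are bounded in $L^2$, so their means converge. A direct calculation gives $-\mathbb E\ln A_0=f_0/\alpha$ and $-\mathbb E\ln(A_r/A_0)=\chi(r)$. With the measures held fixed, $\mathbb E\ln A$ and $\mathbb E\ln z$ are convex in $\beta$ and converge for every $\beta>0$ to smooth limits. Their derivatives therefore converge too, locally uniformly.

On the event $z\ge z_0$, the variable $\Lambda\ln\Lambda$ is a bounded continuous function of $(A,z)$. The complementary event contributes at most $\mathbb E[1-\ln z;\,z<z_0]$ in absolute value, and this tends to zero uniformly as $z_0\to0$. So $\mathbb E\,\Lambda\ln\Lambda$ converges as well. Given $t$, the weight $A_r/A_0$ turns $v$ into a Gaussian with mean $\theta\sqrt r\,t$ and variance $1-\theta r$. Its relative entropy with respect to the standard Gaussian, averaged over $t$, is

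$$
\tfrac12[\theta^2r-\theta r-\ln(1-\theta r)]=\psi(r).
$$

It remains to prove (7), for an arbitrary measure $\langle\cdot\rangle$. Since $\mathbb E[A\mid y]=z$, the central limit theorem gives

$$
\mathbb E(A-z)^2=\mathbb E\langle w(\Omega)\rangle-w(0)+\mathcal E_K,\qquad w(\Omega)=\big[(1+2b)^2-b^2(1+\Omega)^2\big]^{-1/2},
$$

where $\mathcal E_K\to0$ uniformly as $K\to\infty$. The Taylor coefficients of $w$ are positive and $\langle\Omega^j\rangle\ge0$. The right side is thus at least $c\,\mathbb E\langle\Omega^2\rangle+\mathcal E_K$. By Pinsker's inequality, the left side is at most $\mathbb E|\Lambda-1|\le(-2\,\mathbb E\ln\Lambda)^{1/2}$. ∎

*Proof of Lemma 3.* We treat the thermal fluctuations first. Let $\mathcal C$ be the posterior covariance of $U$, regarded as a vector in $\mathbb R^{nk}$. The minimal mean square error is $\mathbb E^*\mathrm{tr}\,\mathcal C=n(k-\mathrm{tr}\,Q)$.

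An additional observation with matrix $\eta I$ allows one to estimate the component of $U^*$ along the top eigenvector of $\mathcal C$ with mean square error $1/\eta$. The total error then falls by at least $\mathbb E^*\|\mathcal C\|-1/\eta$. Hence

$$
\widetilde\omega:=\frac{\mathbb E^*\|\mathcal C\|}n\le\omega+\frac1{n\eta}.
$$

For columns $a,b$ of two independent posterior samples,

$$
U_a\cdot U'_b-M_a\cdot M_b=(U_a-M_a)\cdot U_b'+M_a\cdot(U_b'-M_b).
$$

Each term on the right has posterior second moment at most $n\|\mathcal C\|$. So every entry of $(U^\top U'-M^\top M)/n$ has mean absolute value at most $2\sqrt{\widetilde\omega}$.

We turn to the fluctuations of $M^\top M$. Fix a unit vector $v\in\mathbb R^k$ and put $u=Uv$, $u^*=U^*v$ and $\hat u=\langle u\rangle$. Replace $Y$ by an observation with matrix $\Gamma-\eta vv^\top$ together with $su^*+w$, where $w$ is an independent standard Gaussian vector. At $s=s_1:=\sqrt\eta$ this is equivalent to the original observation. For $\eta\le s^2\le2\eta$ the total matrix lies between $\Gamma$ and $\Gamma+\eta I$.

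Since $|u|^2=n$, the new observation contributes the factor $\exp(s^2u^*\cdot u+s\,w\cdot u)$ to the posterior weight. Let $\Phi(s)$ be the logarithm of the normalization of this weight. Then

$$
\Phi'(s)=2s\,u^*\cdot\hat u+w\cdot\hat u,\qquad\Phi''(s)\ge-2n .
$$

Using $\mathrm{div}_w\hat u=s(n-|\hat u|^2)$, we can write

$$
\Phi'(s)=s\,(n+|\hat u|^2)+2s\,(u^*-\hat u)\cdot\hat u+(w\cdot\hat u-\mathrm{div}_w\hat u).\tag{20}
$$

The last two terms are centred, and we bound them at $s=s_1$. Given the data, $u^*$ is a posterior sample, so the first has $L^2$ norm at most $2s_1n\sqrt{\widetilde\omega}$. By Gaussian integration by parts, the second has second moment

$$
\mathbb E^*|\hat u|^2+s_1^2\,\mathbb E^*\mathrm{tr}\,[\mathrm{Cov}(u)^2]\le n+s_1^2n^2\widetilde\omega .
$$

By rotation invariance, the conditional law of $\Phi(s)$ given $U^*$ does not depend on $U^*$. At fixed $K$ the function $\ln\ell$ is bounded. The Efron–Stein inequality for the examples and the Poincaré inequality for the Gaussian noise therefore give $\mathrm{Var}\,\Phi(s)=O(n)$.

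With $t=n^{-1/4}$, the bound on $\Phi''$ implies

$$
\Phi'(s_1)\le\frac{\Phi(s_1+t)-\Phi(s_1)}t+nt .
$$

The right side has standard deviation $O(n^{3/4})$. By (20), $\mathbb E^*\Phi'(s)=s(n+\mathbb E^*|\hat u|^2)$. For large $n$, the quantity $\mathbb E^*|\hat u|^2$ increases by at most $n\omega$ on $[s_1,s_1+t]$. So the mean of the right side exceeds $\mathbb E^*\Phi'(s_1)$ by at most $s_1n\omega+O(n^{3/4})$.

The mean absolute value of a centred variable is twice the mean of its positive part. Hence

$$
\mathbb E^*|\Phi'(s_1)-\mathbb E^*\Phi'(s_1)|\le2s_1n\omega+O(n^{3/4}).
$$

Inserting this into (20) and dividing by $s_1n$ gives

$$
\mathbb E^*\Big|v^\top\Big(\frac{M^\top M}n-Q\Big)v\Big|\le2\omega+3\sqrt{\widetilde\omega}+o_N(1).
$$

By polarization, and since $\omega\le K$, every entry of $U^\top U'/n-Q$ has mean absolute value at most $C_K\sqrt\omega+o_N(1)$. The lemma now follows from (4), because $\rho$ is Lipschitz on $[-1,1]$. ∎

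&nbsp;
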